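# Removing the Third Time Scale from Actor–Critic Learning of the Risk-Constrained LQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The actor–critic method of Li and Malikopoulos for the risk-constrained linear quadratic regulator (RC-LQR) moves the Lagrange multiplier on a slower time scale than the policy. We ask whether this separation is needed, and show that the answer depends on the actor. With the natural policy gradient, every constant ratio of dual to primal stepsize is admissible. For small steps and an exact critic, the last iterate converges linearly from any stabilizing policy, without regularization or policy projection. With the Euclidean gradient of the original method, every ratio fails on some instance. For each compact interval of ratios, we construct a plant with two states and one input on which an open set of initializations oscillates across the risk constraint forever. When the critic is learned by temporal differences from one trajectory, both the convergence and the oscillation persist with probability arbitrarily close to one.

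**Index Terms:** Risk-constrained LQR, actor–critic algorithm, natural policy gradient, time-scale separation.

## I. Introduction

Learning a controller under a safety constraint involves two adaptations. The policy must improve, and the price attached to the constraint must reach its correct value. A classical design makes the second adaptation asymptotically slower than the first [6]. This simplifies the analysis, but the policy may stay infeasible while the price catches up.

The RC-LQR is a natural setting in which to examine this design. It bounds the predictive variance of the state penalty, and its solution is an affine policy that responds to the skewness of the noise [2]. The policy gradient methods of [3], [4] for constrained LQR minimize the Lagrangian, exactly or approximately, between dual updates, and have sublinear guarantees for the outer loop. Li and Malikopoulos [1] instead update a critic, an actor and a multiplier concurrently, on three time scales. Their actor follows the Euclidean gradient and is projected onto a convex set of stabilizing policies. They observe that a natural gradient would save the estimation of a moment matrix.

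Existing theory does not determine what happens when the actor and the multiplier share a time scale. In finite constrained Markov decision processes, the Lagrangian is bilinear in the occupancy measure and the multiplier, and last-iterate guarantees typically use regularization or optimism [7]; see also [8]. In continuous spaces, Rozada et al. [9] prove convergence to a neighborhood of a regularized saddle point. The RC-LQR has a more favorable landscape, since for each multiplier its Lagrangian has a unique stationary policy and is gradient dominated on sublevel sets [3]. Mourrat [10] and Ha [11] showed that gradient dominance alone does not prevent descent–ascent from cycling. Their objective functions are designed for that purpose, however, and do not come from a control problem.

We settle the question for both actors. **(1)** The natural actor converges globally and linearly for every stepsize ratio, remains uniformly stabilizing without projection, and tolerates critic errors. This removes the inner loop of [3], [4], the third time scale and projection set of [1], and, for this problem, the regularization of [9]. **(2)** The Euclidean actor can oscillate forever on an RC-LQR with two states and one input, even with an exact critic. The failure is robust, and it occurs on an arbitrarily wide interval of ratios. **(3)** Both conclusions extend, with high probability, to the online temporal-difference (TD) critic of [1]. To our knowledge, this separation between the two standard LQR gradients [5] is new.

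Section II collects two tools, and Section III states the problem. Section IV presents the algorithm, Section V gives the main results, and Section VI constructs the counterexample. Section VII concludes.

**Notation:** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle_F$ for the Euclidean or Frobenius norm and inner product, $\rho(\cdot)$ for the spectral radius, and $[a]_+=\max\{a,0\}$. The derivative of a function $I$ along a vector field $Y$ is $YI$. The positive constants $c,C$ may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$.

## II. Preliminaries

The first tool is Desoer's theorem on slowly varying systems [16].

**Lemma 1.** Let $\mathcal K$ be a compact set of square matrices with spectral radius less than one. There are $\epsilon,C>0$ and $\rho_0<1$ such that $\|F_t\cdots F_s\|\le C\rho_0^{t-s}$ whenever $F_s,\dots,F_t\in\mathcal K$ and $\|F_{i+1}-F_i\|\le\epsilon$ for $s\le i<t$.

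The second is a form of first-order averaging [17]. Let $Y_0,Y_1$ be smooth vector fields on an open set $\mathcal O$. Suppose that every orbit of $Y_0$ is periodic, with a smooth period function $T$, and let $\langle\cdot\rangle$ denote the time average over an orbit. Let $I:\mathcal O\to\mathbb R^l$ be smooth and constant on orbits. Suppose that $I(\mathcal O)$ is open and that its compact subsets have compact preimages.

**Lemma 2.** Let $\mathcal B\subset I(\mathcal O)$ be a compact box with nonempty interior, on each face of which $\langle Y_1I\rangle$ points strictly inward. Then there are a compact set $\mathcal N\subset\mathcal O$ and constants $\Omega_0,\epsilon_0>0$ with the following property. For each $\Omega\ge\Omega_0$, some compact set $\mathcal T_\Omega\subset\mathcal N$ with nonempty interior is mapped into itself by
$$
v\mapsto v+\beta\,[\Omega Y_0(v)+Y_1(v)+e] \tag{1}
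$$
for all sufficiently small $\beta>0$, uniformly over $\|e\|\le\epsilon_0$.

*Proof:* Write $I\in\mathcal B$ as $I_i\le0$, with one inequality for each face. For small $c$, the set $\mathcal N=\{I_i\le 2c\ \forall i\}$ is compact, and $\langle Y_1I_i\rangle\le-2c$ on $\mathcal N\cap\{I_i\ge-2c\}$. Let $v(t)$ be the $Y_0$-orbit starting at $v$, and set
$$
\chi_i(v)=\frac1{T(v)}\int_0^{T(v)}t\,\big(\langle Y_1I_i\rangle-Y_1I_i\big)(v(t))\,dt .
$$
Integration by parts gives $Y_0\chi_i=\langle Y_1I_i\rangle-Y_1I_i$. Hence $\tilde I_i=I_i+\chi_i/\Omega$ satisfies
$$
(\Omega Y_0+Y_1)\tilde I_i=\langle Y_1I_i\rangle+Y_1\chi_i/\Omega .
$$
For large $\Omega$, the set $\mathcal T_\Omega=\{v\in\mathcal N:\tilde I_i\le0\ \forall i\}$ has nonempty interior and lies in the interior of $\mathcal N$. The gradients of $\tilde I_i$ are bounded on $\mathcal N$, uniformly in $\Omega$. For small $\epsilon_0$ and $\beta$, the step (1) therefore stays in $\mathcal N$, decreases each $\tilde I_i$ that is at least $-c$, and leaves the others negative. $\square$

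## III. Problem Formulation

We study the system and policy
$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad u_t=-Kx_t+b+\sigma\eta_t ,
$$
where $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. The sequences $\{w_t\}$ and $\{\eta_t\}$ are i.i.d. and mutually independent, and $\eta_t$ is standard Gaussian. The exploration level $\sigma\ge0$ is part of the problem data.

Put $X=[K,b]$ and $z=[x^\top,-1]^\top$, so that $-Kx+b=-Xz$. The stabilizing policies form the set $\mathcal S=\{X:\rho(A-BK)<1\}$, and $\mathbb E_X$ denotes stationary expectation under $X\in\mathcal S$.

Let $\bar w$ and $W$ be the mean and covariance of $w_t$, and let $\tilde w=w_t-\bar w$. Define $M_3=\mathbb E[\tilde w\tilde w^\top Q\tilde w]$ and $m_4=\mathrm{Var}(\tilde w^\top Q\tilde w)$. For a risk tolerance $\iota>0$, set
$$
\bar\iota=\iota-m_4+4\,\mathrm{tr}[(WQ)^2],\qquad o(x)=4x^\top QWQx+4x^\top QM_3-\bar\iota .
$$
In the form used in [1]–[3], the RC-LQR problem is
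$$
\min_{X\in\mathcal S}\ \mathcal J(X):=\mathbb E_X[x^\top Qx+u^\top Ru]\quad\text{s.t.}\quad g(X):=\mathbb E_X[o(x)]\le0 . \tag{2}
$$

**Assumption 1.** $Q\succeq0$, $R\succ0$, $(A,B)$ is stabilizable, and $(A,Q^{1/2})$ is detectable.

**Assumption 2.** $W\succ0$ and $\mathbb E\|w_t\|^4<\infty$.

**Assumption 3.** Some $\bar X\in\mathcal S$ satisfies $g(\bar X)<0$.

These assumptions are in force throughout. The Lagrangian $\mathcal L(X,\mu)=\mathcal J(X)+\mu g(X)$, with $\mu\ge0$, is the stationary mean of $c_\mu(x,u)=x^\top Qx+u^\top Ru+\mu o(x)$. We write $\theta=(X,\mu)$.

## IV. Actor–Critic Algorithm for RC-LQR

### A. Supporting Results

Let $y=(x,u)$. By [1, Lemma 4], the action-value function for $c_\mu$ is, up to a constant,
$$
Q_X^\mu(y)=y^\top\Upsilon y+2p_{X,\mu}^\top x+2q_{X,\mu}^\top u=\psi(y)^\top\Theta_X^\mu .
$$
Here $\psi$ lists the monomials of degrees one and two, with fixed weights, and $\Upsilon^{22}\succeq R$. The coefficients are smooth in $X$ and affine in $\mu$. Define
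$$
H_{X,\mu}=[\Upsilon^{22}K-\Upsilon^{21},\ \Upsilon^{22}b+q_{X,\mu}],\qquad \Phi_X=\mathbb E_X[zz^\top]\succ0 . \tag{3}
$$
The sign of $q_{X,\mu}$ is the one obtained in the proof of [1, Lemma 5]. The next two lemmas adapt standard facts [3], [5] to $\sigma\ge0$.

**Lemma 3.** For $X,X'\in\mathcal S$ and $\Delta=X'-X$,
$$
\mathcal L(X',\mu)-\mathcal L(X,\mu)=2\,\mathrm{tr}(H_{X,\mu}\Phi_{X'}\Delta^\top)+\mathrm{tr}(\Upsilon^{22}\Delta\Phi_{X'}\Delta^\top), \tag{4}
$$
where $\Upsilon$ is evaluated at $(X,\mu)$. In particular, $\nabla_X\mathcal L=2H_{X,\mu}\Phi_X$.

*Proof:* Average the Bellman equation for $Q_X^\mu$ under the stationary law of $X'$. The exploration terms cancel, and the left side of (4) equals $\mathbb E_{X'}[Q_X^\mu(x,-X'z)-Q_X^\mu(x,-Xz)]$. Now expand in $u$, using $\nabla_uQ_X^\mu(x,-Xz)=-2H_{X,\mu}z$. $\square$

**Lemma 4.** The following statements hold.

1. The sublevel sets of $\mathcal J$ are compact subsets of $\mathcal S$, and $-C\le g\le C(1+\mathcal J)$.
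2. Problem (2) has a unique solution $X^*$. There is $\mu^*\ge0$ with $H_{X^*,\mu^*}=0$ and $\mu^*g(X^*)=0$.
3. Write $H_{X^*,\mu}=(\mu-\mu^*)H^c$. If $g(X^*)=0$, then $H^c\ne0$.

*Proof:* Let $P$ solve $P=Q+K^\top RK+(A-BK)^\top P(A-BK)$, and let $\bar x,\bar u$ be the stationary means. Then
$$
\mathcal J\ge\mathrm{tr}(PW)+\bar x^\top Q\bar x+\bar u^\top R\bar u .
$$
A bound on $\mathcal J$ thus bounds $P$, $K$, $\bar u$, $Q^{1/2}\bar x$ and $(I-A)\bar x=B\bar u+\bar w$. By detectability it bounds $\bar x$, and hence $b$. A limit point of $(P,K)$ satisfies the same Lyapunov equation with $P\succeq0$, so detectability makes it stabilizing. The bounds on $g$ follow from $-C\le o(x)\le C(1+x^\top Qx)$.

By 1), $\mathcal L(\cdot,\mu)$ has a minimizer $X_\mu$. By (4), it is the only zero of $H_{\cdot,\mu}$. Uniqueness and compactness make it continuous in $\mu$. Since $\mu g(X_\mu)\le\mathcal J(\bar X)+\mu g(\bar X)$, we have $g(X_\mu)<0$ for large $\mu$. The smallest $\mu^*$ with $g(X_{\mu^*})\le0$ gives 2).

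If $H^c=0$, then $X_\mu=X^*$ for all $\mu$, and so $g(X^*)<0$. This proves 3). $\square$

We write $\theta^*=(X^*,\mu^*)$.

### B. Two-Time-Scale Actor–Critic Algorithm

The critic $\omega_t=(\vartheta_t,\hat{\mathcal L}_t,\hat\Phi_t,\hat g_t)$ tracks $\omega^*_\theta=(\Theta_X^\mu,\mathcal L(X,\mu),\Phi_X,g(X))$. Let $\hat H_t$ be obtained from $\vartheta_t$ and $X_t$ through (3).

**Algorithm 1.** Fix a ratio $\gamma>0$, an index $j\in\{0,1\}$, and deterministic $\theta_0,\omega_0,x_0$. At time $t$, perform the following steps.

*Actor and dual steps:*
$$
X_{t+1}=X_t-\beta_t\hat H_t(\hat\Phi_t)^j,\qquad \mu_{t+1}=[\mu_t+\gamma\beta_t\hat g_t]_+ .
$$

*Interaction:* Observe $x_{t+1}$ and apply $u_{t+1}=-X_{t+1}z_{t+1}+\sigma\eta_{t+1}$.

*Critic step:* With $\psi_t=\psi(y_t)$, set
$$
\begin{aligned}
\vartheta_{t+1}&=\vartheta_t+\alpha_t\big[c_{\mu_t}(y_t)-\hat{\mathcal L}_t+(\psi_{t+1}-\psi_t)^\top\vartheta_t\big]\psi_t,\\
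(\hat{\mathcal L},\hat\Phi,\hat g)_{t+1}&=(1-\alpha_t)(\hat{\mathcal L},\hat\Phi,\hat g)_t+\alpha_t\big(c_{\mu_t}(y_t),\,z_tz_t^\top,\,o(x_t)\big).
\end{aligned}
$$

The choice $j=1$ is the *Euclidean actor* of [1], and $j=0$ is the *natural actor*. In [1] the dual stepsize is $o(\beta_t)$, whereas here it is $\gamma\beta_t$. The actor and dual steps have the form
$$
\begin{aligned}
X_{t+1}&=X_t-\beta_t\big(H_{X_t,\mu_t}(\Phi_{X_t})^j+e^X_t\big),\\
\mu_{t+1}&=\big[\mu_t+\gamma\beta_t(g(X_t)+e^\mu_t)\big]_+ .
\end{aligned}\tag{5}
$$
We put $\varepsilon_t=\|e^X_t\|+|e^\mu_t|$, so that an exact critic has $\varepsilon_t=0$. The next assumption is used only for the learned critic.

**Assumption 4.** We have $\sigma>0$, and $w_t$ has a density and a finite eighth moment. The stepsizes are positive, $\alpha_t$ is nonincreasing, $\sum_t\beta_t=\infty$, $\beta_t/\alpha_t\to0$, and
$$
\varkappa:=\sum\nolimits_t\alpha_t^2+\sup\nolimits_t\beta_t/\alpha_t<\infty .
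$$

For example, $\alpha_t=(t+t_0)^{-2/3}$ and $\beta_t=(t+t_0)^{-1}$ give arbitrarily small $\varkappa$ for large $t_0$.

**Remark 1.** We omit the policy projection because it can obstruct convergence on any time scales, even when the convex set contains $X^*$. Take $A=0$, $B=I_2$, $Q=\mathrm{diag}(0,1)$ and $R=W=rI_2$, with $r=0.01$. Let $\sigma=0$, and let the noise be Gaussian with mean $(1,0)$. Project onto the segment of policies $u=(-s,-sx^1)$, $0\le s\le3/4$. With $k(s)=s^2((1-s)^2+r)$,
$$
\mathcal J=r+(1+r)k(s)+rs^2,\qquad g=4r(r+k(s))-\bar\iota .
$$
Choose $\bar\iota$ so that $g<0$ at $s=0$ and $g>0$ at $s=3/4$. Then $X^*$ is the point $s=0$. At $s=3/4$, both $\mathcal J$ and $g$ have negative derivative. The projected exact-gradient actor started there never moves, and $\mu_t\to\infty$.

## V. Theoretical Results

We first analyze the critic under a moving policy, using the Poisson equation technique of [18]. We then treat the recursion (5), and finally combine the two.

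**Theorem 1.** Let Assumption 4 hold. Fix $j$, $\gamma$, the initial data, and a compact set $\mathcal C\subset\mathcal S\times\mathbb R_+$ containing $\theta_0$. Let $\tau$ be the exit time of $\theta_t$ from $\mathcal C$, and put $d_t=\omega_t-\omega^*_{\theta_t}$. There are a norm $|\cdot|$ and $c>0$ such that, for each $\epsilon\in(0,1)$ and all sufficiently small $\varkappa$, the following holds with probability at least $1-\epsilon$:
$$
|d_t|\le|d_0|\exp\Big(-c\sum_{s<t}\alpha_s\Big)+\epsilon\qquad\text{for all }t<\tau, \tag{6}
$$
and $d_t\to0$ if $\tau=\infty$.

*Proof:* Write the critic step as $\omega_{t+1}=\omega_t+\alpha_t\mathsf f_t$. The increment $\mathsf f_t$ is a polynomial of degree at most four in $(y_t,y_{t+1})$. For frozen $(\omega,\theta)$, the Bellman equation shows that its stationary mean is $\mathsf A_X(\omega-\omega_\theta^*)$. The matrix $\mathsf A_X$ is block triangular, with diagonal blocks $-I$ and $\Xi=\mathbb E_X[\psi_t(\psi_{t+1}-\psi_t)^\top]$. As in [1],
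$$
\Xi+\Xi^\top=-\mathbb E_X[(\psi_{t+1}-\psi_t)(\psi_{t+1}-\psi_t)^\top]\prec0,
$$
because $y_{t+1}$ has a density given $y_t$. By weighting the $\hat{\mathcal L}$ coordinate heavily, we obtain one Euclidean norm in which $|I+\alpha\mathsf A_X|\le1-c\alpha$ on $\mathcal C$ for small $\alpha$.

Let $\tau'$ be the first time at which $\theta_t\notin\mathcal C$ or $|d_t|>|d_0|+1$. For $t<\tau'$ we have $\|\theta_{t+1}-\theta_t\|\le C\beta_t$. Thus, for small $\varkappa$, the policies up to time $\tau'$ lie in a fixed compact subset of $\mathcal S$. Lemma 1 and Minkowski's inequality give
$$
\sup\nolimits_t\mathbb E\big[\|y_t\|^8\,\mathbf 1_{t\le\tau'}\big]\le C . \tag{7}
$$

Let $\mathsf P_X$ be the transition operator of $y_t$ under a frozen policy. It preserves the polynomials of degree at most four and is triangular with respect to degree. Modulo constants, its nonzero eigenvalues are products of eigenvalues of $A-BK$. Hence $I-\mathsf P_X$ is invertible modulo constants.

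The parameter $\pi_t=(\omega_t,X_{t+1},\mu_t)$ is measurable with respect to $\mathcal F_t=\sigma(y_0,\dots,y_t)$. Let $\bar{\mathsf f}_t$ be the stationary mean of the increment at this parameter. There is then a polynomial $\chi_\pi$ of degree at most four, smooth in $\pi$, such that
$$
\mathbb E[\mathsf f_t\mid\mathcal F_t]-\bar{\mathsf f}_t=(I-\mathsf P_{X_{t+1}})\chi_{\pi_t}(y_t).
$$
For $t<\tau'$ this gives
$$
\mathsf f_t-\bar{\mathsf f}_t=\mathsf m_t+\chi_{\pi_t}(y_t)-\chi_{\pi_t}(y_{t+1}).
$$
By (7), the variables $\mathsf m_t\mathbf 1_{t<\tau'}$ are martingale differences bounded in $L^2$.

Set $N_k=\sum_{t<k\wedge\tau'}\alpha_t(\mathsf f_t-\bar{\mathsf f}_t)$ and sum the $\chi$ terms by parts. The expected sum of squares of the boundary terms is at most $C\varkappa$. Each interior term is bounded by
$$
C(\alpha_{t-1}-\alpha_t+\alpha_{t-1}^2)(1+\|y_{t-1}\|+\|y_t\|)^8 .
$$
By (7) and Doob's inequality, $N_k$ converges a.s. and $\mathbb E\sup_k|N_k|\le C\sqrt\varkappa$.

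Put $r_t=N_\infty-N_t$. For $t<\tau'$, we have $\bar{\mathsf f}_t=\mathsf A_{X_t}d_t+O(\beta_t)$, and $\omega^*_{\theta_t}$ moves by $O(\beta_t)$. Therefore
$$
|d_{t+1}+r_{t+1}|\le(1-c\alpha_t)|d_t+r_t|+C\alpha_t\big(|r_t|+\beta_t/\alpha_t\big). \tag{8}
$$
This yields (6) for $t\le\tau'$, with $\epsilon$ replaced by $C(\sup_t|r_t|+\varkappa)$. For small $\varkappa$, Markov's inequality bounds this quantity by $\epsilon$ with probability at least $1-\epsilon$. On that event $\tau'=\tau$. If also $\tau=\infty$, then (8) and $r_t\to0$ give $d_t\to0$. $\square$

We now show that the natural actor needs no separation from the multiplier.

**Theorem 2.** Let $j=0$, let $\gamma>0$ be arbitrary, and let $\mathcal C_0\subset\mathcal S\times\mathbb R_+$ be compact. There are a compact set $\mathcal C\subset\mathcal S\times\mathbb R_+$ and constants $\bar\beta,\bar\varepsilon,c,C>0$ with the following property. If $\theta_0\in\mathcal C_0$, and $\beta_t\le\bar\beta$ and $\varepsilon_t\le\bar\varepsilon$ for $t<T$, then the iterates (5) satisfy $\theta_T\in\mathcal C$ and
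$$
\|\theta_T-\theta^*\|^2\le Ce^{-c\sum_{t<T}\beta_t}\|\theta_0-\theta^*\|^2+C\sum_{t<T}\beta_t\varepsilon_t^2\,e^{-c\sum_{t<k<T}\beta_k}. \tag{9}
$$
In particular, an exact critic and a constant stepsize give linear convergence.

*Proof:* Put $D=X-X^*$, $\nu=\mu-\mu^*$ and $g^*=g(X^*)$. Define
$$
\mathcal V=\mathrm{tr}(D\Phi_{X^*}D^\top)+\frac{\nu^2}{2\gamma},\qquad \mathcal G=\mathcal L(X,\mu^*)-\mathcal L(X^*,\mu^*)\ge0 .
$$
Taking $X'=X^*$ in (4) gives
$$
2\,\mathrm{tr}(H_{X,\mu}\Phi_{X^*}D^\top)=\mathcal G+\nu(g-g^*)+\mathrm{tr}(\Upsilon^{22}D\Phi_{X^*}D^\top). \tag{10}
$$

*Step 1: The set $\mathcal C$.* A bound on $\mathcal V$ does not keep $X$ away from the boundary of $\mathcal S$, so we add a barrier. Let $v=1+\max_{\mathcal C_0}\mathcal V$ and $\mathcal D=\{\theta\in\mathcal S\times\mathbb R_+:\mathcal V\le4v\}$. The multiplier is bounded on $\mathcal D$. By Lemma 4, there are $C_0,C_1>0$ such that, on $\mathcal D$,
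$$
\mathcal L+C_0\ge1+\mathcal J,\qquad \frac{\gamma g^2}{\mathcal L+C_0}\le C_1(1+\mathcal G). \tag{11}
$$
Set $\mathcal W=\log(\mathcal L+C_0)+3C_1\mathcal V$. Let $w-1$ be its maximum on the compact set $\mathcal C_0\cup(\mathcal D\cap\{\mathcal G\le1\})$. Then $\mathcal C=\mathcal D\cap\{\mathcal W\le w\}$ is compact, since $\mathcal J$ is bounded on it.

Consider one step from $\theta\in\mathcal C$, with small $\beta$ and $\varepsilon$, and mark updated values by $+$. Let $\mathcal R=\beta(\beta\mathcal V+\varepsilon\sqrt{\mathcal V}+\varepsilon^2)$. Uniformly on $\mathcal C$,
$$
H_{X,\mu}=\nu H^c+O(\|D\|),\qquad g-g^*=O(\|D\|). \tag{12}
$$

*Step 2: Contraction.* If $g^*=0$, set $\kappa_0=0$. Otherwise $\mu^*=0$, and we choose $\kappa_0>0$ with $g^*\le-\kappa_0\mu$ on $\mathcal C$. In both cases,
$$
|\nu^+|\le\big|(1-\gamma\kappa_0\beta)\nu+\gamma\beta(g-g^*+e^\mu)\big| .
$$
Expand $\mathcal V^+$ and use (10). The terms $\nu(g-g^*)$ cancel, whatever the value of $\gamma$, and we obtain
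$$
\mathcal V^+\le\mathcal V-\beta\big(\mathcal G+c\|D\|^2+\kappa_0\nu^2\big)+C\mathcal R . \tag{13}
$$

If $g^*<0$, put $\tilde{\mathcal V}=\mathcal V$. If $g^*=0$, let $Z=\nu\langle H^c,D\rangle_F$. In this case $|\nu^+-\nu|\le C\beta(\|D\|+\varepsilon)$, so (12) and Young's inequality give
$$
Z^+\le Z-\tfrac12\beta\|H^c\|^2\nu^2+C\beta\|D\|^2+C\mathcal R .
$$
Recall that $H^c\ne0$, and put $\tilde{\mathcal V}=\mathcal V+\epsilon_1Z$ with $\epsilon_1>0$ small. In either case $\mathcal V/2\le\tilde{\mathcal V}\le2\mathcal V$ everywhere, and for small $\beta$,
$$
\tilde{\mathcal V}^+\le(1-c\beta)\tilde{\mathcal V}+C\beta\varepsilon^2 . \tag{14}
$$

*Step 3: Invariance.* By Lemma 3, $\langle\nabla_X\mathcal L,H_{X,\mu}\rangle_F\ge0$. Hence $\mathcal L^+-\mathcal L\le\gamma\beta g^2+C\beta(\beta+\varepsilon)$. Together with (11) and (13), this gives
$$
\mathcal W^+-\mathcal W\le C_1\beta(1-2\mathcal G)+C\beta(\beta+\varepsilon).
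$$
If $\mathcal G\ge1$, the right side is negative for small $\bar\beta,\bar\varepsilon$. If $\mathcal G<1$, then $\mathcal W^+\le w-1+C\beta\le w$. Moreover, (14) preserves $\tilde{\mathcal V}\le2v$ when $\bar\varepsilon$ is small.

The inequalities $\tilde{\mathcal V}\le2v$ and $\mathcal W\le w$ hold initially and imply $\theta\in\mathcal C$. By induction they hold up to time $T$, and iterating (14) proves (9). $\square$

**Remark 2.** Weighting the policy error by the optimal state distribution is a known device [9], [12]. Related Lyapunov arguments appear for natural gradient flows in games [13], and the cross term $Z$ is in the spirit of [14]. Here the exact identity (10) supplies the damping that regularization would otherwise provide, and $\mathcal W$ preserves stability although $\mathcal L$ need not decrease.

**Remark 3.** The ratio controls the accumulated constraint violation. With an exact critic, any convergent run of (5) from $\mu_0=0$ has $\sum_t\beta_t[g(X_t)]_+\ge\mu^*/\gamma$, which is large for a slow multiplier. In Theorem 2, every time window satisfies
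$$
\sum_{s\le t<s'}\beta_tg(X_t)\le\frac{\mu_{s'}-\mu_s}{\gamma}\le2\sqrt{8v/\gamma},
$$
and $v$ stays bounded as $\gamma\to\infty$.

The Euclidean actor has no such guarantee.

**Theorem 3.** Let $0<\gamma_1\le\gamma_2<\infty$. There is an instance of (2) satisfying Assumptions 1–3, with $n=2$, $m=1$, $\sigma>0$ and bounded noise $w_t$ having a density, for which the following holds. For each $\gamma\in[\gamma_1,\gamma_2]$, there are $\bar\beta,\bar\varepsilon>0$ and a compact set $\mathcal T\subset\mathcal S\times(0,\infty)$ with nonempty interior. If $j=1$, $\theta_0\in\mathcal T$, $\beta_t\le\bar\beta$ and $\varepsilon_t\le\bar\varepsilon$, then the iterates (5) remain in $\mathcal T$. If also $\sum_t\beta_t=\infty$, then
$$
\liminf_{t\to\infty}g(X_t)<0<\limsup_{t\to\infty}g(X_t). \tag{15}
$$

The proof occupies Section VI. We first state the consequence for the online algorithm.

**Theorem 4.** Let Assumption 4 hold, and fix $\epsilon\in(0,1)$, $x_0$ and $\omega_0$. In each case below, if $\varkappa$ is sufficiently small, then with probability at least $1-\epsilon$ all policies generated by Algorithm 1 are stabilizing and the stated conclusion holds.

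1. For $j=0$, any $\gamma>0$ and any $\theta_0\in\mathcal S\times\mathbb R_+$, we have $\theta_t\to\theta^*$.
2. For $j=1$, the instance and ratios of Theorem 3, and any $\theta_0$ in the interior of $\mathcal T$, the oscillation (15) occurs.

*Proof:* Let $\mathcal C_0$ be a compact neighborhood of $\theta_0$ in $\mathcal S\times\mathbb R_+$, chosen inside $\mathcal T$ in case 2). Take $\mathcal C$ from Theorem 2 in case 1), and $\mathcal C=\mathcal T$ in case 2). On $\mathcal C$ we have $\varepsilon_t\le C|d_t|$ whenever $|d_t|\le1$. Decrease $\epsilon$ so that $|d_t|\le2\epsilon$ implies $\varepsilon_t\le\bar\varepsilon$, and work on the event of Theorem 1.

Let $t_1$ be the first time at which the first term in (6) is at most $\epsilon$. The sum $\sum_{t<t_1}\alpha_t$ is bounded independently of $\varkappa\le1$. Hence $\theta_t$ moves by $O(\varkappa)$ up to time $t_1$ and stays in $\mathcal C_0$. For $t_1\le t<\tau$, we have $\varepsilon_t\le\bar\varepsilon$ and $\beta_t\le\bar\beta$. Theorem 2 or 3, applied from time $t_1$, then gives $\tau=\infty$. Thus $\varepsilon_t\to0$, and the conclusions follow from (9) and (15). $\square$

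## VI. Counterexample

We first construct a trapping region for a four-dimensional model. We then realize the model as a limit of RC-LQR instances with strongly skewed noise.

### A. The Model

For $\xi\in\mathbb R^3$ with $0<\xi_1<2$, define
$$
f=\frac{\xi_2}{\xi_1}-1,\qquad \ell=\frac{\xi_3-\xi_2}{\xi_1}-1,\qquad \Pi(\xi_1)=\frac1{\xi_1}+\frac1{2-\xi_1},
$$
and let $\mathcal U=\frac12\ell^2+\frac h2f^2+\kappa\Pi$, where $h,\kappa>0$. The model is $\Omega Y_0+Y_1$, where, in the variables $(\xi,p)\in\mathbb R^4$,
$$
Y_0=(-p\nabla f,\ f),\qquad Y_1=(-\nabla\mathcal U,\ 0).
$$
This is descent–ascent for the cost $\mathcal U$ and the constraint $f=0$, with multiplier $\Omega p$.

Introduce the coordinates
$$
\xi=(r\sin\varphi,\ r\cos\varphi,\ (1+\delta)r),\qquad 0<\varphi<\pi/2,
$$
and put $\varrho=\|\xi\|$. The field $Y_0$ fixes $r$ and $\delta$, and acts by
$$
\dot\varphi=\frac{p}{r^2\sin^2\varphi},\qquad \dot p=f=\cot\varphi-1 .
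$$
Like descent–ascent in hidden bilinear games [15], it conserves an energy:
$$
\mathcal E=\tfrac12p^2+r^2U(\varphi),\qquad U=\tfrac12(\varphi-\sin\varphi\cos\varphi-\sin^2\varphi).
$$
Indeed, $U'=-f\sin^2\varphi$. The potential $U$ decreases from $U(0)=0$ until $\varphi=\pi/4$, and then increases. It vanishes again at some $\varphi_1<\pi/2$. The set
$$
\mathcal O=\{0<r<2/\sin\varphi_1,\ \ r^2U(\pi/4)<\mathcal E<0\}
$$
is therefore filled with regular closed orbits, on each of which $f$ takes both signs. Their period is smooth by the implicit function theorem. The map $I=(\varrho,\delta,\mathcal E)$ has the properties required in Section II.

**Lemma 5.** For suitable $h,\kappa>0$, there is a box satisfying the hypothesis of Lemma 2.

*Proof:* *Step 1: Derivatives along $Y_1$.* Put
$$
s=\frac1{\sin\varphi},\qquad \ell_0=1-\tan\frac\varphi2,\qquad \ell_1=\frac{1-\cos\varphi+\sin\varphi-\varphi}{\sin\varphi}.
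$$
Both $\ell_0$ and $\ell_1$ are bounded and positive on $(0,\pi/2)$. For $\ell_1$, note that the numerator vanishes at $0$ and has derivative $\sin\varphi+\cos\varphi-1>0$.

With $\zeta=1+\delta$, we have $\ell=(\zeta-\cos\varphi)s=\delta s-\ell_0$. In the cylindrical coordinates $(r,\varphi,\xi_3)$,
$$
\partial_\varphi\ell=(1-\zeta\cos\varphi)s^2,\qquad \partial_r\ell=-\zeta s/r,\qquad \|\nabla\delta\|^2=(1+\zeta^2)/r^2,
$$
and $\nabla\delta\perp\nabla\varphi$. It follows that $\nabla(r^2U)\cdot\nabla f=f$ and
$$
\nabla(r^2U)\cdot\nabla\ell=U'\partial_\varphi\ell+2rU\partial_r\ell=\ell_1+\delta(1-\varphi)s .
$$
Since $f$ and $\ell$ are homogeneous of degree zero, we obtain
$$
\begin{aligned}
Y_1\varrho&=-\kappa\,\xi_1\Pi'(\xi_1)/\varrho,\\
Y_1\delta&=\frac{1+\zeta^2}{r^2}\,(\ell_0s-\delta s^2)+O(\kappa),\\
Y_1\mathcal E&=(\ell_0-\delta s)\big(\ell_1+\delta(1-\varphi)s\big)-hf^2+O(\kappa).
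\end{aligned}\tag{16}
$$
The $O(\kappa)$ terms are uniform on compact subsets of $\mathcal O$. The product $\varphi s$ is bounded, and $f^2=s^2-2\cot\varphi$. Hence, for $0\le\delta\le1$,
$$
Y_1\mathcal E=\ell_0\ell_1-(\delta^2+h)s^2+O\big((\delta+h)s\big)+O(\kappa), \tag{17}
$$
where the first error term has an absolute constant.

*Step 2: Averages near zero energy.* Put $e=\mathcal E/r^2$. The orbit average of a function $k(\varphi)$ is $\mathcal I_e(k)/\mathcal I_e(1)$, where
$$
\mathcal I_e(k)=\int_{\{U<e\}}\frac{k(\varphi)\sin^2\varphi}{\sqrt{e-U(\varphi)}}\,d\varphi .
$$
Near either endpoint, the substitution $t=\sqrt{e-U}$ turns the weight into $2\,dt/|f|$. Near $\varphi_1$ this weight is bounded. Near $0$ we have $U\sim-\varphi^2/2$, and so
$$
1/|f|\asymp\varphi\asymp\sqrt{t^2+|e|}.
$$
By dominated convergence, $\mathcal I_e(k)\to\mathcal I_0(k)$ as $e\uparrow0$ whenever $k$ is continuous on $(0,\varphi_1]$ and $k=O(s)$. Denote the limiting average by $\langle k\rangle_0$. The same substitution gives
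$$
\mathcal I_e(s^2)\asymp\int_0^1\frac{dt}{\sqrt{t^2+|e|}}\asymp\log\frac1{|e|}.
$$
Consequently, for $r$ in a compact interval and all sufficiently small $|\mathcal E|$,
$$
\langle s\rangle\le C,\qquad \langle\ell_0\ell_1\rangle\ge c,\qquad \langle s^2\rangle\asymp\log(1/|\mathcal E|). \tag{18}
$$

Next, $\xi_1\Pi'(\xi_1)=-1/\xi_1+\xi_1/(2-\xi_1)^2$. As $r\uparrow2/\sin\varphi_1$, the limiting average of the first term stays bounded. That of the second tends to infinity by monotone convergence, because a nonintegrable pole forms at $\varphi_1$. Fix $r_1\in(1,2/\sin\varphi_1)$ such that $\langle\xi_1\Pi'(\xi_1)\rangle_0>0$ at $r=r_1$.

*Step 3: The box.* Consider
$$
1\le\varrho\le\sqrt2\,r_1,\qquad 0\le\delta\le\Lambda^{-2/3},\qquad -\exp(-\Lambda)\le\mathcal E\le-\exp(-\Lambda'),
$$
where $\Lambda'>\Lambda\ge1$. On this box $r=\varrho/\sqrt{1+\zeta^2}$ lies in $[1/\sqrt5,r_1]$. For large $\Lambda$, the box is contained in $I(\mathcal O)$ and (18) applies.

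We choose $\Lambda$ large, then $h$ small, then $\Lambda'$ large, and finally $\kappa$ small. Omitting the $O(\kappa)$ terms for now, (16)–(18) give the following signs.

- On $\varrho=1$, we have $\xi_1<1$ and $\Pi'<0$. Hence $\langle Y_1\varrho\rangle>0$.
- On $\varrho=\sqrt2r_1$, we have $(r,e)\to(r_1,0)$ uniformly as $\Lambda\to\infty$. Hence $\langle Y_1\varrho\rangle<0$.
- On $\delta=0$, the average $\langle Y_1\delta\rangle$ is a positive multiple of $\langle\ell_0s\rangle>0$.
- On $\delta=\Lambda^{-2/3}$, we have $\langle\ell_0s-\delta s^2\rangle\le C-c\Lambda^{1/3}<0$.
- On $\mathcal E=-\exp(-\Lambda)$, we have $\langle Y_1\mathcal E\rangle\ge c-C\Lambda^{-1/3}-Ch\Lambda>0$.
- On $\mathcal E=-\exp(-\Lambda')$, we have $\langle Y_1\mathcal E\rangle\le C-ch\Lambda'<0$.

The first five bounds do not depend on $\Lambda'$. The first two signs hold for every $\kappa>0$. The box is now fixed and compact, so the other four persist for small $\kappa$. $\square$

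### B. Proof of Theorem 3

Take $h,\kappa$ from Lemma 5, and $\mathcal N,\Omega_0,\epsilon_0$ from Lemma 2.

*Step 1: Trapped iterates oscillate.* By compactness, the $Y_0$-orbits meeting $\mathcal N$ have bounded periods. Moreover, there is $c_1>0$ such that $f$ rises above $3c_1$ and falls below $-3c_1$ on each of them.

The recursion (1) is an Euler scheme for $Y_0$, with steps $\Omega\beta$ and a perturbation of size $O(1/\Omega)$. Increase $\Omega_0$ and take the steps small, with infinite sum. By the discrete Gronwall inequality, trapped iterates then follow a $Y_0$-orbit closely for a full period, starting from any time. Thus $f>2c_1$ and $f<-2c_1$ both occur infinitely often.

*Step 2: The plant.* Let $S=4/h$. With parameters $a\in(0,1)$ and $\lambda,M,N,\sigma>0$, take
$$
A=\begin{bmatrix}0&-\sqrt2\\0&a\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix},\qquad Q=\begin{bmatrix}\lambda&0\\0&0\end{bmatrix},\qquad R=\lambda .
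$$
Let the two noise components be independent, with the following moments.

- The component $w^1$ has mean $\bar w_1=(6+SN)/\sqrt2$, variance $2S\kappa$, and third central moment $M$.
- The component $w^2$ has mean $1-a$ and variance $(1-a^2)S$.

Each can be realized as a two-point variable plus an independent uniform variable, and is then bounded with a density. Assumptions 1 and 2 hold. The state $x^2$ is a measured disturbance with stationary mean $1$ and variance $S$.

Parametrize the policy by the isometry
$$
K=\Big[\xi_1-1,\ \ \frac{\xi_3-\xi_2}{\sqrt2}-\sqrt2\Big],\qquad b=\frac{\xi_2+\xi_3}{\sqrt2}-\bar w_1 .
$$
Then $\mathcal S=\{0<\xi_1<2\}$. With $F=1-\xi_1$ and $G=(\xi_2-\xi_3)/\sqrt2$, the closed loop is
$$
x^1_{t+1}=Fx^1_t+\sqrt2\,\xi_2+G(x_t^2-1)+(w^1_t-\bar w_1)+\sigma\eta_t .
$$

We compute the three contributions to $\mathcal J/\lambda$.

- The means are $\bar x^1=\sqrt2(1+f)$ and $\bar u=\bar x^1+\sqrt2-\bar w_1$. They contribute $4f^2-2SNf$, up to a constant.
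- The white-noise terms contribute $(2S\kappa+\sigma^2)(\Pi-1)+\sigma^2$.
- The response of $x^1$ to $x^2-1$ has variance and covariance with $x^2$ equal, respectively, to
$$
\frac{SG^2(1+aF)}{(1-F^2)(1-aF)}\qquad\text{and}\qquad\frac{SGa}{1-aF}.
$$
Both expressions are smooth at $a=1$. There the contribution is $S[(G/\xi_1)^2+(G/\xi_1+\sqrt2)^2]=S(1+\ell^2)$.

Therefore, up to an additive constant,
$$
\mathcal J=2\lambda S\,(\mathcal U_{a,\sigma}-Nf).
$$
The function $\mathcal U_{a,\sigma}$ does not depend on $\lambda,M,N$. It tends to $\mathcal U$ in $C^1$ on compact subsets of $\mathcal S$ as $(a,\sigma)\to(1,0)$.

Choose $\bar\iota=4\sqrt2\lambda^2M$. Then
$$
g=\bar\iota\,\tilde f,\qquad \tilde f=f+\frac{\sqrt2S\kappa}{M}\,\mathbb E_X[(x^1)^2].
$$
As $M\to\infty$, $\tilde f\to f$ in $C^1$ on compact sets, uniformly for $(a,\sigma)$ near $(1,0)$. For large $M$, Assumption 3 holds and $\iota=\bar\iota+m_4-16\lambda^2S^2\kappa^2>0$.

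*Step 3: Matching the dynamics.* Define $\Omega$ and $p$ by
$$
\Omega=\lambda Mh\sqrt\gamma,\qquad \frac{\bar\iota\,\mu}{2\lambda S}=N+\Omega p .
$$
Note that $\Omega^2=\gamma\bar\iota^{\,2}/(2\lambda^2S^2)$ and $H_{X,\mu}\Phi_X=\frac12\nabla_X\mathcal L$. While the multiplier is positive, (5) with $j=1$ and no errors is thus the Euler scheme, with steps $\lambda S\beta_t$, for
$$
\dot\xi=-\nabla\mathcal U_{a,\sigma}-\Omega p\nabla f-(N+\Omega p)\nabla(\tilde f-f),\qquad \dot p=\Omega\tilde f . \tag{19}
$$

Let $\Omega_1=\Omega_0\sqrt{\gamma_2/\gamma_1}$, and choose the parameters in the following order.

1. Choose $N>\Omega_1\max_{\mathcal N}|p|$, so that $\mu>0$ on $\mathcal N$.
2. Choose $M$ large and $(a,\sigma)$ close to $(1,0)$. For all $\Omega\in[\Omega_0,\Omega_1]$, the field (19) is then within $\epsilon_0/2$ of $\Omega Y_0+Y_1$ on $\mathcal N$, and $|\tilde f-f|\le c_1$ there. These requirements do not involve $\lambda$.
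3. Set $\lambda=\Omega_0/(Mh\sqrt{\gamma_1})$, so that $\gamma\in[\gamma_1,\gamma_2]$ corresponds to $\Omega\in[\Omega_0,\Omega_1]$.

For small $\bar\beta$ and $\bar\varepsilon$, the recursion (5) now has the form (1). Let $\mathcal T$ be the set $\mathcal T_\Omega$, expressed in the variables $(X,\mu)$. Lemma 2 gives its invariance. By Step 1, $g>c_1\bar\iota$ and $g<-c_1\bar\iota$ both occur infinitely often, which proves (15). $\square$

**Remark 4.** In this example $\mathcal S$ is convex. A sufficiently large box in $\mathcal S$ meets the requirements on the projection set in [1], and the projection is never active on $\mathcal T$. Each $\mathcal L(\cdot,\mu)$ also has a unique stationary point. The oscillation is therefore caused by neither a boundary effect nor a spurious minimum. It is sustained by the positive term $\ell_0\ell_1$ in (17), through which descent on the cost feeds energy into the primal–dual motion.

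## VII. Conclusion

For the RC-LQR, the need for a slow multiplier comes from the choice of policy gradient. Deleting the factor $\hat\Phi_t$ from the actor of [1] permits any constant stepsize ratio and makes the policy projection unnecessary. If the factor is kept, every ratio fails on some plant with two states and one input.

The results have three limitations. The admissible stepsize in Theorem 2 depends on the ratio and on the initial set. The guarantee for the learned critic holds with high probability rather than almost surely, and uses eight noise moments. The counterexample is an existence result with widely separated parameters, and it does not exclude a small ratio tuned to a given instance. We leave open whether the Euclidean actor can oscillate on a scalar plant, and whether Theorem 2 extends to the Gauss–Newton actor.
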